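\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\users}{\mathcal{U}}
\newcommand{\experts}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}

\title{Collaborative Prediction without a Bulletin Board}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Christiano showed that $N$ users who consult the same $M$ experts can pool
their observations safely: the honest users have total regret
$\bigO(\sqrt{T(\log M+N)})$, however many of the others lie.
His users post to a public bulletin board, so a liar must tell everyone the
same lie. We ask what happens without the board, when each user can be told a
different story.

The answer depends on what the users talk about. If they report only their own
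losses, the optimal regret is $\Theta(\sqrt{T(\log M+N\sqrt{\log M})})$.
If they also report on one another's reports, to depth $r$, we achieve
$\bigO(\sqrt{T(\log M+rN(\log M)^{1/(r+1)})})$, and we show that the exponent
is optimal for $r=2$ and $r=3$ as well. At depth about $\log\log M$ the regret
is $\bigO(\sqrt{T(\log M+N\log\log M)})$, so the board is almost unnecessary.
The algorithm is deterministic, runs in polynomial time, uses no cryptography,
and tolerates any number of dishonest users.
\end{abstract}

\section{Introduction}

Users with similar prediction problems can learn faster by sharing data,
provided that they can protect themselves from false reports.
Christiano \cite{christiano} showed that this protection is cheap. The honest
users pay once, as a group, for finding the best expert. Beyond that, each of
them pays about as much as it would in a problem with two experts.

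His model retains one trusted component, a bulletin board that shows the same
reports to everyone. The analysis depends on it, since it tracks a single
vector of weights whose total is preserved by every report, true or false.
In a peer-to-peer system a dishonest user can \emph{equivocate}, sending
different reports to different recipients, and there is no longer a single
vector to track. Nor can the users simply build a board for themselves. Without
signatures or a similar setup, broadcast is impossible once a third of them are
dishonest \cite{psl}.

We show that equivocation does real harm. Every algorithm in which users share
only their own losses has an overhead per user that grows as $(\log M)^{1/4}$.
This includes running a local copy of Christiano's algorithm at each user, and
it holds even if only one percent of the users are dishonest.

We also show that nearly all of the harm can be undone without any extra rounds
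of communication. Deciding whose reports to believe is itself a problem of
prediction with expert advice, and it can be made smaller than the original
one. The users can collaborate on that problem too, and then on the problem of
whom to believe about it, and so on. They never need to agree on what a
dishonest user has said.

\subsection{The model}

There is a set $\users$ of $N$ users and a set $\experts$ of $M\geq 4$ experts.
We write $d=\log_2 M$. An unknown set $H\subseteq\users$ of users is honest and
follows the algorithm.

In each round $t=1,\dots,T$ an adversary activates a user $u_t$. If $u_t$ is
honest, it chooses a distribution $p_t$ over $\experts$, observes
$\ell_t:\experts\to[-1,1]$, and incurs the loss
$\ell_t(p_t)=\sum_x p_t(x)\ell_t(x)$. It may then send one message to each
other user. Messages arrive before the next round, labeled with their sender.
As in \cite{christiano}, an honest user speaks only at the end of its own
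rounds. Dishonest users may collude, and may send anything to anyone in any
round. There are no signatures, and only $u_t$ is told who is active.
The regret is
\[
R_H=\sum_{t:u_t\in H}\ell_t(p_t)-\min_{x\in\experts}\sum_{t:u_t\in H}\ell_t(x).
\]
We take $T$ to be known; otherwise everyone can restart at powers of two.

We classify algorithms by how much hearsay they use. An algorithm has
\emph{depth $r$} if its messages consist of $r$ fields, where field $i$ is a
deterministic function of the sender's own loss vectors and of fields
$1,\dots,i-1$ of the messages it has received. The function may also use names
and times, and fields may be arbitrarily long. The choice of $p_t$ may be
randomized and may use everything that $u_t$ has seen.

At depth $0$ the users work alone. At depth $1$ they describe their own losses,
as in \cite{christiano}. At depth $2$ they can also repeat every first-hand
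report they have received, and so on.

\begin{theorem}\label{upper}
For every $r\geq0$ there is a deterministic algorithm of depth at most $r$
such that, for every $H$ and every adaptive adversary,
\[
R_H\leq\sqrt{2T\left(d+2(r+1)Nd^{1/(r+1)}\right)}.
\]
Each user communicates with fewer than $d$ others, and performs $\bigO(M^2d)$
arithmetic operations in each of its rounds.
\end{theorem}

Taking $r=\lceil\log_2d\rceil$ nearly recovers the bound available with a board.

\begin{corollary}\label{main}
Without a bulletin board, the users can guarantee for every $H$ that
\[
R_H=\bigO\left(\sqrt{T(\log M+N\log\log M)}\right).
\]
\end{corollary}

The hearsay is necessary. In the following lower bounds the set $H$, the
schedule, the losses and all dishonest messages are fixed in advance.

\begin{theorem}\label{lowerone}
Let $5N/d\leq f\leq N/2$ and $T\geq Nd$. For every algorithm of depth $1$ there
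is an instance with $f$ dishonest users on which
\[
\E R_H=\Omega\left(\sqrt{T\left(d+\sqrt{Nfd}\right)}\right).
\]
\end{theorem}

For any constant fraction of dishonest users this matches Theorem~\ref{upper},
no matter how large $N$ is. The obvious defense against equivocation is to
have users repeat everything they are told. One or two layers of repetition
still do no better than Theorem~\ref{upper}.

\begin{theorem}\label{lowerthree}
Let $r\in\{2,3\}$ and $C\geq1$, and suppose that $N\leq d^C$ and $T\geq Nd$.
For every algorithm of depth $r$ there is an instance on which
\[
\E R_H=\Omega_C\left(\sqrt{T\left(d+Nd^{1/(r+1)}\right)}\right).
\]
\end{theorem}

To compare these results, take $d\leq N\leq d^C$ and let $\tau=T/N\geq d$ be
the number of decisions per user. The best possible guarantee on $R_H/N$ is as
follows.
\begin{center}
\begin{tabular}{ll}
\hline
No communication & $\Theta(\sqrt\tau\,(\log M)^{1/2})$\\
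First-hand reports & $\Theta(\sqrt\tau\,(\log M)^{1/4})$\\
Second-hand reports & $\Theta(\sqrt\tau\,(\log M)^{1/6})$\\
Third-hand reports & $\Theta(\sqrt\tau\,(\log M)^{1/8})$\\
Unrestricted depth & $\bigO(\sqrt{\tau\log\log M})$\\
Bulletin board \cite{christiano} & $\bigO(\sqrt\tau)$\\
\hline
\end{tabular}
\end{center}
We do not know whether the exponent in Theorem~\ref{upper} is optimal for
$r\geq4$, or whether the $\log\log M$ in Corollary~\ref{main} is needed.

\subsection{Related work}

\textbf{Learning from a common history.}
The closest work is \cite{christiano}, which builds on learning from
specialists \cite{specialists}. Specialists also give guarantees for subsets
of tasks \cite{sleep,multitask} and for subgroups of a population
\cite{subgroups}. Awerbuch and Kleinberg \cite{ccl} study bandits with
dishonest users who share a public channel. Qiao \cite{qiao} studies PAC
learning with dishonest users and a trusted central learner, which searches
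over subsets of them. In all of this work there is a single record of what was
reported. We know of no earlier guarantee in our model that improves on the
$\bigO(\sqrt{TN\log M})$ regret of working alone.

\textbf{Decentralized online learning.}
Cesa-Bianchi, Cesari and Monteleoni \cite{coop} consider agents who share
losses with trusted neighbors. They handle adversarial activations by dividing
the network into cliques, and our algorithm likewise begins by dividing the
users into blocks. Online optimization with Byzantine participants has been
studied with a central server \cite{dong}, and with a limit on the number of
adversaries in each neighborhood \cite{sahoo}. We have neither.

\textbf{Byzantine agreement.}
Broadcast can be implemented if fewer than a third of the users are dishonest
\cite{psl}, or with signatures \cite{ds}. These protocols need several rounds
of participation from users who, in our model, are inactive. We borrow two
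themes from this literature: recursive division into committees \cite{bgp},
and lower bounds in which dishonest users imitate the honest users of another
execution \cite{flm}. Our committees do not reach agreement, and none of them
needs an honest majority.

\section{The algorithm}

\subsection{Background: Bayesian mixtures}

Fix a learning rate $\eta>0$. The \emph{score} of a distribution $p$ in round
$t$ is
\[
G_t(p)=\sum_x p(x)e^{-\eta\ell_t(x)}.
\]
By Hoeffding's lemma,
\begin{equation}\label{hoeffding}
\ln G_t(p)\leq-\eta\ell_t(p)+\eta^2/2.
\end{equation}
We use the following standard property of mixtures \cite{vovk,book}. Working
with scores lets us stack many mixtures while applying \eqref{hoeffding} only
once.

\begin{lemma}\label{bayes}
Let $\mathcal T$ be a set of rounds and $w$ a distribution on a finite set of
advisers. Suppose that adviser $a$ recommends an arbitrary distribution $p_t^a$
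in each round $t\in\mathcal T$, and let
\[
\bar p_t\propto\sum_a w(a)\Bigl(\prod_{s\in\mathcal T,\,s<t}G_s(p_s^a)\Bigr)p_t^a.
\]
Then $\prod_{t\in\mathcal T}G_t(\bar p_t)\geq w(a)\prod_{t\in\mathcal T}G_t(p_t^a)$
for every $a$.
\end{lemma}

\begin{proof}
Let $Z_t=\sum_a w(a)\prod_{s\in\mathcal T,\,s<t}G_s(p_s^a)$. Since $G_t$ is
linear, $G_t(\bar p_t)=Z_{t+1}/Z_t$ for $t\in\mathcal T$. The product
telescopes to $Z_{T+1}$, which is at least each of its summands.
\end{proof}

\subsection{Basic algorithm}

Divide the users into blocks of size $g$, and let them exchange losses within
each block. Every subset $S$ of a block is a guess at its honest members. The
guess defines an adviser, which runs exponential weights on the reports from
$S$. Each user mixes these advisers according to their scores in its own
rounds.

The correct guess uses only honest reports, so all honest members of the block
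compute it in the same way. In terms of log scores, each block pays $\ln M$ to
find the best expert and each user pays $\bigO(g)$ to find the correct guess.
The total is $\bigO(d+Nd/g+Ng)$, which is $\bigO(d+N\sqrt d)$ when
$g\approx\sqrt d$. This is the case $r=1$ of the algorithm in
Section~\ref{together}. By Theorem~\ref{lowerone}, listening to first-hand
reports from more users cannot improve the rate.

\subsection{Improving the algorithm: sharing the search for honest users}

In the basic algorithm the honest members of a block are all looking for the
same guess, and each looks alone. They could instead split into smaller blocks
and pool their experience of the guesses.

The obstacle is that a wrong guess has no agreed meaning. If $S$ contains a
dishonest user, two honest users may compute different recommendations from
$S$. One user therefore cannot work out from another's losses how well $S$
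served that user.

We deal with this by \emph{defining} the recommendation of $S$ in round $t$ to
be whatever $u_t$ computes, and having $u_t$ report its score. The resulting
sequence of recommendations may be inconsistent with every possible history,
but Lemma~\ref{bayes} allows arbitrary sequences. The honest users now face a
common experts problem, with at most $2^g$ experts in place of $M$, and we can
recurse. Each step adds one to the depth.

\subsection{Putting it all together}\label{together}

Fix integers $g\geq2$ and $r\geq0$, and a prior probability of honesty
$\theta\in(0,1)$. For $S\subseteq A\subseteq\users$ write
$\pi_A(S)=\theta^{|S|}(1-\theta)^{|A\setminus S|}$.

Number the users $0,\dots,N-1$. For $0\leq i\leq r$, the \emph{level-$i$ block}
$B_i(u)$ consists of the users $v$ with
$\lfloor v/g^{r-i}\rfloor=\lfloor u/g^{r-i}\rfloor$. Thus
$B_0(u)\supseteq\dots\supseteq B_r(u)=\{u\}$.

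User $u$ stores a number $W_u(x)$ for each expert $x$, and a number $W_u(i,S)$
for each $0\leq i<r$ and each $S$ with $u\in S\subseteq B_i(u)$. All are
initially $1$. For $v\neq u$, let $\widehat W_v$ denote the latest values that
$u$ has received from $v$, or $1$ if there are none. A field that is not a
list of positive numbers of the right length is ignored. Let
$\widehat W_u=W_u$.

\medskip
\noindent\textbf{Algorithm 1.} In round $t$, the user $u=u_t$ does the following.
\begin{enumerate}
\item For each $S$ with $u\in S\subseteq B_0(u)$, compute the distribution
\[
p_t^{0,S}(x)\propto\prod_{v\in S}\widehat W_v(x).
\]
\item For $i=1,\dots,r$, let $A=B_{i-1}(u)\setminus B_i(u)$. For each $S$ with
$u\in S\subseteq B_i(u)$, compute the distribution
\[
p_t^{i,S}\propto\sum_{S'\subseteq A}\pi_A(S')
\Bigl(\prod_{v\in S}\widehat W_v(i-1,S\cup S')\Bigr)\,p_t^{i-1,S\cup S'}.
\]
\item Play $p_t=p_t^{r,\{u\}}$ and observe $\ell_t$.
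\item Multiply each $W_u(x)$ by $e^{-\eta\ell_t(x)}$, and each $W_u(i,S)$ by
$G_t(p_t^{i,S})$.
\item Send the other members of $B_0(u)$ the numbers $W_u(x)$ in field $1$, and
the numbers $W_u(i,S)$ in field $i+2$ for $0\leq i\leq r-2$.
\end{enumerate}

The numbers $W_u(r-1,S)$ are used only by $u$ and need not be sent. By
induction on $i$, the distribution $p_t^{i,S}$ depends only on $u$'s own losses
and on received fields $1,\dots,i+1$. So the algorithm has depth $r$.

For the analysis, let $\Lambda_i$ be the total log score of the correct guesses
at level $i$:
\[
\Lambda_i=\sum_{t:u_t\in H}\ln G_t\bigl(p_t^{i,H\cap B_i(u_t)}\bigr).
\]
The first lemma compares level $0$ with the best expert.

\begin{lemma}\label{levelzero}
For every $x\in\experts$,
\[
\Lambda_0\geq-\eta\sum_{t:u_t\in H}\ell_t(x)-\lceil N/g^r\rceil\ln M.
\]
\end{lemma}

\begin{proof}
Let $B$ be a level-$0$ block and $S=H\cap B$. Every member of $S$ holds the
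true current values $W_v(x)$ for all $v\in S$. On the rounds with $u_t\in S$,
the distribution $p_t^{0,S}$ is therefore the mixture of Lemma~\ref{bayes},
with the experts as advisers and the uniform prior. Apply that lemma, take
logarithms, and sum over the $\lceil N/g^r\rceil$ blocks.
\end{proof}

The second lemma compares each level with the one before.

\begin{lemma}\label{levelstep}
For $1\leq i\leq r$,
\[
\Lambda_i\geq\Lambda_{i-1}-(g-1)\ln\frac1{\pi_\users(H)}.
\]
\end{lemma}

\begin{proof}
Let $B$ be a level-$i$ block and $B'$ the level-$(i-1)$ block containing it.
Put $A=B'\setminus B$, $S=H\cap B$ and $\mathcal T=\{t:u_t\in S\}$.
For each $S'\subseteq A$, consider the adviser whose recommendation in round
$t\in\mathcal T$ is the distribution $p_t^{i-1,S\cup S'}$ computed by $u_t$.

The members of $S$ are honest. So in any round $t\in\mathcal T$, whatever the
dishonest users have sent,
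\[
\prod_{v\in S}\widehat W_v(i-1,S\cup S')
=\prod_{s\in\mathcal T,\,s<t}G_s\bigl(p_s^{i-1,S\cup S'}\bigr).
\]
Hence $p_t^{i,S}$ is the mixture of these advisers with prior $\pi_A$.
Lemma~\ref{bayes}, applied to the adviser $S'=H\cap A$, gives
\[
\sum_{t\in\mathcal T}\ln G_t\bigl(p_t^{i,H\cap B}\bigr)\geq
\sum_{t\in\mathcal T}\ln G_t\bigl(p_t^{i-1,H\cap B'}\bigr)
-\ln\frac1{\pi_A(H\cap A)}.
\]
Now sum over $B$. The last logarithm is a sum of one positive term for each
user in $A$, and each user lies in $A$ for at most $g-1$ choices of $B$.
\end{proof}

\begin{theorem}\label{full}
Let $T_H$ be the number of rounds with $u_t\in H$. Algorithm~1 satisfies
\[
R_H\leq\frac{\eta T_H}2+\frac1\eta\left(\lceil N/g^r\rceil\ln M
+r(g-1)\ln\frac1{\pi_\users(H)}\right).
\]
\end{theorem}

\begin{proof}
The correct guess at level $r$ is the distribution actually played, so
\eqref{hoeffding} gives
$\Lambda_r\leq-\eta\sum_{t:u_t\in H}\ell_t(p_t)+\eta^2T_H/2$.
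Combine this with Lemmas~\ref{levelzero} and~\ref{levelstep}.
\end{proof}

If $\theta=|H|/N$, then $\ln(1/\pi_\users(H))$ is $N$ times the binary entropy
of $\theta$, the quantity that appears in the refined bound of
\cite{christiano}.

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $\theta=1/2$ and $g=\lfloor d^{1/(r+1)}\rfloor+1\leq2d^{1/(r+1)}$.
Run Algorithm~1 at the largest depth $r'\leq r$ with $g^{r'}\leq d$. Then
$g^{r'+1}>d$, so the expression in parentheses in Theorem~\ref{full} is at most
\[
d+Ng+rgN\leq\Gamma:=d+2(r+1)Nd^{1/(r+1)}.
\]
Setting $\eta=\sqrt{2\Gamma/T}$ gives $R_H\leq\sqrt{2T\Gamma}$.

Each block has at most $d$ members, and hence at most $M$ subsets. Step~1
takes $\bigO(M^2d)$ operations. Each distribution at level $i-1$ enters just
one distribution at level $i$, so each of the $r'\leq\log_2d$ further levels
takes $\bigO(M^2)$.
\end{proof}

\section{Lower bounds}

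\subsection{Hiding a bit}\label{hiding}

Define a user's \emph{$i$-record} to be its own loss vectors so far, together
with fields $1,\dots,i$ of all messages it has received, with their times and
senders. In proving lower bounds we may assume that field $i$ of an honest
message is the sender's entire $(i-1)$-record, and that it goes to everyone.
Indeed, by induction on $i$, field $i$ of any other algorithm can be computed
from such a record, and dishonest users can apply the same computation to the
records they invent. A user's \emph{view} consists of its name, its random
coins and its $r$-record.

We construct random instances; a fixed instance follows by averaging. Identify
$2^{\lfloor d\rfloor}$ of the experts with $\{\pm1\}^{\lfloor d\rfloor}$ and
make the others duplicates. Choose $z\in\{\pm1\}^{\lfloor d\rfloor}$ uniformly.
For an integer $n\geq1$, let the \emph{noise} $\xi_1,\xi_2,\dots$ consist of
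independent signs with mean $\gamma=1/(3\sqrt n)$, independent of all other
random choices.

A \emph{slot on coordinate $j$} is a run of $n$ consecutive rounds of one user
in which
\[
\ell_t(x)=-\xi_tz_jx_j.
\]
Its \emph{excess} is the sum of $\ell_t(p_t)-\ell_t(z)$ over these rounds. Our
instances consist of slots followed by rounds with zero loss, so $R_H$ is at
least the total excess of the honest users' slots. A user's view before one of
its rounds will never depend on the noise in that round or in its later
rounds.

Fix $n$ consecutive rounds, and let $\mathcal E$ be an event, determined by the
adversary's choices other than the noise, on which they form an honest user's
slot on coordinate $j$. Call the slot \emph{blind on $\mathcal E$} if, given
$\mathcal E$, the user receives no messages during the slot, and $z_j$ is
uniform and independent of its view at the start of the slot.

\begin{lemma}\label{blind}
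Given $\mathcal E$, the expected excess of the slot is nonnegative. If the slot
is blind on $\mathcal E$, it is at least $\sqrt n/6$.
\end{lemma}

\begin{proof}
Condition on $\mathcal E$ and put $a_t=\sum_xp_t(x)x_j\in[-1,1]$. The excess in
round $t$ is $\xi_t(1-a_tz_j)$, whose expectation is
$\gamma(1-\E[a_tz_j])\geq0$.

In a blind slot, $a_t$ is a function of the initial view and of fewer than $n$
samples $\xi_sz_j$. The KL divergence between the laws of these data under
$z_j=1$ and $z_j=-1$ is at most
$n\gamma\ln\frac{1+\gamma}{1-\gamma}\leq4n\gamma^2=4/9$. By Pinsker's
inequality their total variation distance is below $1/2$. Thus
$\E[a_tz_j]\leq1/2$, and the expected excess is at least $n\gamma/2$.
\end{proof}

Suppose that an instance has at most $L\leq T$ slots, of which $\Omega(L)$ in
expectation are honest and blind. Taking $n=\lfloor T/L\rfloor$ gives
\begin{equation}\label{count}
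\E R_H=\Omega(\sqrt{TL}).
\end{equation}
Giving one user a slot on every coordinate, with the others silent, recovers
the familiar bound $\Omega(\sqrt{Td})$ at every depth. Doing this for every
user gives $\Omega(\sqrt{TNd})$ at depth $0$. It remains to prove the terms
that involve $N$ in Theorems~\ref{lowerone} and~\ref{lowerthree}.

\subsection{First-hand reports}

Each honest user will care about only a few coordinates. Whenever another
honest user reports on some of them, impersonators supply every other possible
version of the report. The same impersonators can be reused against every
victim, which is exactly what a board would prevent.

\begin{proof}[Proof of Theorem~\ref{lowerone}]
Put $h=N-f$, $s=\lfloor\sqrt{fd/(5h)}\rfloor$ and $q=\lceil4hs/f\rceil$. Then
$1\leq s\leq q\leq5hs/f$, so $sq\leq d$. We use coordinates indexed by
$[s]\times[q]$.

There are $h$ \emph{roles}. Role $v$ has one slot on each coordinate in a set
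$J_v$, which is the graph of a function $[s]\to[q]$. Call a role $u$
\emph{good} if
\[
\sum_{v\neq u}\bigl(2^{|J_u\cap J_v|}-1\bigr)\leq f.
\]
For independent uniformly random functions, the expectation of this sum is at
most
\[
h\bigl((1+1/q)^s-1\bigr)\leq2hs/q\leq f/2.
\]
By Markov's inequality we can fix the functions so that at least $h/2$ roles
are good. Fix any order of the $hs$ slots. Assign the roles to distinct users
uniformly at random, and let $H$ be the set of these users.

For a good role $u$, consider all pairs $(v,e)$ with $v\neq u$ and
$e\in\{\pm1\}^{J_u\cap J_v}$. The \emph{script} of $(v,e)$ is the sequence of
messages that role $v$ would send if $z$ were replaced by $e$ on $J_u\cap J_v$,
with the noise unchanged. For each $v$, the script in which $e$ agrees with $z$
is performed by the honest user in role $v$. At most $f$ pairs remain. Assign
them to distinct dishonest users uniformly at random, independently for each
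good $u$. These users perform their scripts for $u$ alone, in the rounds in
which $v$ speaks.

For each good $u$ we have defined an injection into $\users$ from the set
consisting of $u$ and all its pairs $(v,e)$. For every value of $z$ and of the
noise, this injection is uniformly distributed. The scripts depend only on the
coordinates of $z$ outside $J_u$ and on the noise outside $u$'s slots. Hence
$u$'s name and all the messages it receives are jointly independent of
$z|_{J_u}$ and of the noise in its own slots. Those slots are on distinct
coordinates, and no message reaches $u$ during them, so all of them are blind.

At least half of the $L=hs\leq Nd$ slots are therefore blind. Since
$hs=\Omega(\sqrt{Nfd})$, the theorem follows from \eqref{count}.
\end{proof}

In this instance no user receives more than $2T$ messages. The number of
messages is thus not the source of the difficulty. On a board, $T$ extra posts
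would change the bound of \cite{christiano} by only a constant factor.

\subsection{Second-hand and third-hand reports}

At depth $2$ the attack above fails. Victims repeat what they were told, and so
expose the impersonators.

The attack for Theorem~\ref{lowerthree} spends its liars slowly. Time is divided
into $q^2$ \emph{scenes}, and each role takes part in $q$ of them. Within a
scene, an $\bigO(1/q)$ fraction of the roles lie. This is enough to hide about
$q^{r-1}$ coordinates from anyone who reads only the first $r-1$ fields. The
last field is never repeated, so lies in it cannot be exposed to others, and
there we can reuse impersonators as before. In total the attack uses about
$q^{r+1}$ coordinates and gives each honest user $q$ blind slots. The proof is
in Appendix~\ref{appendix}.

\section{Open questions}

\begin{itemize}
\item \textbf{The last factor.} Can the $\log\log M$ in Corollary~\ref{main} be
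removed? Algorithm~1 pays for the honesty of each user once per level, and it
is not clear that the levels must learn separately.

\item \textbf{Depth four and beyond.} Is the exponent $1/(r+1)$ optimal for
every $r$, or does some fixed depth give an overhead polynomial in
$\log\log M$? We were unable to extend Lemma~\ref{scene} to three fields.

\item \textbf{Honest majorities and large populations.} The instances in
Theorem~\ref{lowerthree} have a dishonest majority and $N\leq(\log M)^C$.
Theorem~\ref{lowerone} needs neither condition. Are second-hand reports more
powerful when either one fails?

\item \textbf{Bandit feedback.} Algorithm~1 scores many distributions that it
does not play. How does the value of hearsay change if a user sees only the
loss of the expert it chose?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{lowerthree}}\label{appendix}

Let $k=r-1\in\{1,2\}$. We use the slots and records of Section~\ref{hiding}.
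We first treat roles as though they were users, and describe fields
$1,\dots,k$. We then replace each role by several users and add field $r$.

\subsection{One scene}

Fix an integer $q\geq2$. A scene involves $m$ roles, placed uniformly at random
in a table with $\beta$ rows and $m/\beta$ columns. Each row is either
\emph{ordinary} or a \emph{ghost row}, and has a color. The ordinary rows are
grouped into stages $1,\dots,q$.
\begin{itemize}
\item If $k=1$, each stage has one row and there is one ghost row. All rows
have color $1$. Here $\beta=q+1$.
\item If $k=2$, each stage has $q+1$ rows. They receive the colors $0,\dots,q$
in a uniformly random order, independently for each stage. There are $q$ ghost
rows, with fixed colors $1,\dots,q$. Here $\beta=q(q+2)$.
\end{itemize}
In both cases $\beta\leq2q^k$. The \emph{liars} of the scene are the roles in
ghost rows or in rows of color $0$. Each role is a liar with probability
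$k/(q+k)$.

Every ordinary row $\rho$ has its own coordinate, used nowhere else, with sign
$z_\rho$. Each cell of the row is a slot on that coordinate, \emph{owned} by
the role in the cell. The slots take place stage by stage, row by row, and
from left to right. Let $\omega$ denote the placement, the colors and the
signs. It is uniform on a finite set.

Suppose that $u$ is in the scene and is not a liar. Let it occupy column $c$ of
row $\rho$, which has color $a\neq0$ and lies in stage $j$. Define the
alternative world $\iota_u\omega$ by making these changes:
\begin{enumerate}
\item Negate $z_\rho$.
\item In each column to the left of $c$, exchange the occupants of row $\rho$
and of the ghost row of color $a$.
\item If $k=2$, exchange the colors $a$ and $0$ in every stage before $j$.
\end{enumerate}
The noise and all other scenes stay the same. These changes preserve $u$'s
cell and its color, so $\iota_u$ is an involution.

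The \emph{impostors for $u$} in $\omega$ are the roles to the left of column
$c$ in the ghost row of color $a$, together with the roles in rows of color $0$
in stages before $j$. All impostors are liars. A role that is a liar, or is
outside the scene, has no impostors.

\emph{Who speaks.} In each round of a slot, its owner sends a message to every
other role, including those outside the scene. If the slot's row has color
$a'\neq0$, then the role in the same column of the ghost row of color $a'$ also
sends a message, but only to the roles farther right in the slot's row.

\emph{What they say.} For $i\leq k$, field $i$ of a message from $v$ to $u$ is
$v$'s current $(i-1)$-record, unless $v$ is an impostor for $u$. In that case it
is the $(i-1)$-record that $v$ has at the same time in the world
$\iota_u\omega$. This defines the fields in all worlds by induction on $i$.

In field $1$, then, every owner tells the truth, while a ghost claims to own
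the slot and to see the opposite losses. In field $2$, the earlier rows of
color $0$ tell $u$ that the roles to its left behaved as ghosts toward them.

\begin{lemma}\label{scene}
If $u$ is in the scene and is not a liar, then its $k$-record at the start of
its slot is the same in $\omega$ and in $\iota_u\omega$.
\end{lemma}

\begin{proof}
The same roles speak to $u$ at the same times in both worlds. Before row $\rho$
it hears only from the owners, who are unchanged. In each earlier slot of row
$\rho$ it hears from the owner and the ghost, who have changed places.

A sender that is an impostor for $u$ in exactly one of the two worlds sends the
same fields in both. Indeed, since $\iota_u$ is an involution, in both worlds it
sends its records from the world in which it is not an impostor. This covers
every sender during row $\rho$. When $k=2$ it also covers the owners in rows of
color $0$ or $a$ in stages before $j$.

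Any other sender $v$ is an impostor for $u$ in neither world, and owns the same
slot in both, in a row before $\rho$. Its $0$-record is unchanged, which
finishes the case $k=1$.

If $k=2$, the row of $v$ has the same color $a'\neq a$ in both worlds. The
first fields that $v$ has received during the scene are the true $0$-records of
earlier owners and, if $a'\neq0$, reports from the ghost row of color $a'$
claiming the opposite losses in $v$'s row. The map $\iota_u$ changes none of
these. So the $1$-record of $v$ is unchanged too.
\end{proof}

\subsection{Many scenes}

We may assume that $d$ exceeds a sufficiently large absolute constant.
Otherwise $N=\bigO_C(1)$, and the bound $\Omega(\sqrt{Td})$ suffices. By
Bertrand's postulate there is a prime $q$ with
\[
\tfrac12(d/2)^{1/(r+1)}\leq q\leq(d/2)^{1/(r+1)}.
\]
Since $d$ is large, $q^5\geq d$. Put $K=\lceil5C\rceil$, so that $N\leq q^K$.

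Let $m$ be the largest multiple of $\beta$ with $2^Kqm\leq N$. If $m=0$, then
$N<2^{K+1}q^r$. In that case $Nd^{1/(r+1)}=\bigO_C(d)$, and again
$\Omega(\sqrt{Td})$ suffices. So assume that $m>0$, which gives
$qm\geq N/2^{K+1}$.

We schedule the scenes using the polynomial design of \cite{nw}. Choose $m$
distinct polynomials over $\mathbb F_q$ of degree at most $K$ with constant
term zero. The roles are the $qm$ polynomials obtained by adding constants to
them. For each $(\lambda,\mu)\in\mathbb F_q^2$ there is a scene on the $m$ roles
$v$ with $v(\lambda)=\mu$. Every role is in $q$ scenes, and two roles share at
most $K$ scenes.

Run the scenes one after another in a fixed order, with independent
randomness. Together they use at most $q^2\beta\leq2q^{r+1}\leq d$ coordinates.

\subsection{The last field}

Replace each role $v$ by $2^K$ users $(v,s)$ with $s\in\{0,1\}^K$, called its
\emph{copies}. Any remaining users are dishonest and silent. Choose independent
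uniform strings $\sigma_v\in\{0,1\}^K$. The slots of $v$ are played by
$(v,\sigma_v)$, and
\[
H=\{(v,\sigma_v): v\text{ is not a liar in any scene}\}.
\]

Whenever role $v$ speaks to role $u$, every copy of $v$ sends a message to every
copy of $u$. Fields $1,\dots,k$ are as above, except that each sender named
inside a record is replaced by all of its copies. The user $(u,\sigma_u)$ hears
nothing from the other copies of $u$, and sends them its true records. Its
$k$-record is therefore that of role $u$, and does not depend on any of the
strings $\sigma_v$.

Let $\nu(u,v)\leq K$ be the number of scenes so far, including the current one,
that contain both $u$ and $v$. Let $\omega$ describe the current scene.
Field $r$ of the message from $(v,s)$ to a copy of $u$ is defined as follows.
\begin{enumerate}
\item[(a)] Suppose that $v$ owns the current slot and that $s$ agrees with
$\sigma_v$ in the first $\nu(u,v)$ bits. Then the field is $v$'s true
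$k$-record.
\item[(b)] Suppose that $u$ is in the scene, is not a liar in it, and has not
yet begun its slot. Suppose also that $v$ owns the current slot in
$\iota_u\omega$, and that $s$ first differs from $\sigma_v$ in bit $\nu(u,v)$.
Then the field is $v$'s $k$-record in $\iota_u\omega$.
\item[(c)] Otherwise the field is blank.
\end{enumerate}
A member of $H$ is never an impostor, speaks exactly in its own rounds, and
always falls under (a). So it follows the algorithm, and the instance is valid.

\begin{lemma}\label{allblind}
Fix a slot and a user $(u,s)$. The slot is blind on the event $\mathcal E$ that
this user is honest and plays it.
\end{lemma}

\begin{proof}
No message reaches the user during its slot. Consider the following map on
$\mathcal E$. In the scene containing the slot, replace $\omega$ by
$\iota_u\omega$. For every other role $v$ in that scene, flip bit $\nu(u,v)$ of
$\sigma_v$. This is an involution of $\mathcal E$. It preserves the uniform
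distribution and negates the sign of the slot's coordinate. It is therefore
enough to show that, for every value of the noise, it preserves the user's view
at the start of the slot.

The user's own losses and fields $1,\dots,k$ are preserved, by
Lemma~\ref{scene}. The last fields it received in earlier scenes are preserved,
because they depend only on those scenes and on bits of the strings $\sigma_v$
that were not flipped.

In the current scene, flipping bit $\nu(u,v)$ exchanges the copies of $v$
specified in (a) with those specified in (b). Replacing $\omega$ by
$\iota_u\omega$ exchanges the worlds to which (a) and (b) refer. So every copy
of $v$ sends the user the same last field as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowerthree}]
With probability $(1+k/q)^{-q}\geq e^{-2}$ a given role is never a liar, and it
then owns $q$ slots. The expected number of honest slots is thus at least
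$e^{-2}q^2m$. All of them are blind by Lemma~\ref{allblind}. There are at most
$L=q^2m\leq Nd\leq T$ slots in total, so \eqref{count} gives
\[
\E R_H=\Omega\bigl(\sqrt{Tq^2m}\bigr)=\Omega_C\bigl(\sqrt{TNq}\bigr)
=\Omega_C\bigl(\sqrt{TNd^{1/(r+1)}}\bigr).
\]
Together with the bound $\Omega(\sqrt{Td})$, this proves the theorem.
\end{proof}

\end{document}
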